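# Size, Strength and Integer Variables in Relaxations of Binary Psd and Clique Partitioning Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixed-integer linear relaxations of the clique partitioning polytope on $n$ nodes, which is the face of the binary positive semidefinite (psd) polytope on which the diagonal is all ones. Suppose that a relaxation has $s\ge n$ inequalities and $k$ general integer variables, that every partition is feasible, and that it overestimates no maximum by more than a factor $\rho$. We prove that
$$\rho\cdot\log s\cdot 2^{k/n}=\Omega\left(n/\log^{15}n\right).$$
A construction matches this up to a polylogarithmic factor, for every $\rho\ge1$ and every $s$ above a fixed polynomial in $n$. The least number of integer variables is thereby determined to within $O(n\log\log n)$ throughout this range. The case $\rho=1$ covers exact formulations of the binary psd and multicut polytopes. The lower bound extends to convex constraints of bounded dimension. For exact formulations with large psd constraints, we prove a weaker bound when the integer variables are binary.

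**Keywords:** polyhedral combinatorics, mixed-integer programming, extended formulations.

## 1 Introduction

A symmetric binary matrix is positive semidefinite (psd) exactly when its ones form disjoint principal blocks, so that it represents a packing of cliques in the complete graph $K_n$. Letchford & Sørensen [16] studied the convex hull $\mathcal P_n$ of these matrices, and related it to four classical polytopes: the cut, boolean quadric, clique partitioning and multicut polytopes. They ranked $\mathcal P_n$ as the most complex of the five, and placed the last two above the first two.

In practice one optimises over these polytopes with a mixed-integer program. Such a model has three costs: the number $s$ of inequalities, the number $k$ of integer variables, and the factor $\rho$ by which its bound can exceed the optimum. For the cut and boolean quadric polytopes, $n$ binary variables and $O(n^2)$ inequalities already give $\rho=1$.

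In this paper, we determine how the three costs can be exchanged in clique partitioning. Up to polylogarithmic factors, and for $s$ above a fixed polynomial, the attainable triples are those with
$$\rho\cdot\log s\cdot2^{k/n}\ \ge\ n .$$
Thus one more integer variable *per node* is worth a factor of two in the bound, or a square root in the number of inequalities. In particular, $o(n\log n)$ integer variables, however they are defined, improve the product $\rho\log s$ by only a factor $n^{o(1)}$ over plain linear programming. The obstruction already lies in the inequalities $v^TMv\ge0$, which do not even define facets of $\mathcal P_n$.

Earlier work concerns two special cases. For $k=0$, Fiorini *et al.* [10] proved that the cut polytope needs exponentially many inequalities. Braun *et al.* [3], Braverman & Moitra [5] and Braun & Pokutta [4] treated approximations, arriving at the bound $2^{\Omega(n/\rho)}$ for the clique problem. Fawzi [9] proved a bound of $2^{\Omega(\sqrt n)}$ for constant-factor polyhedral approximations of the psd matrices of trace one.

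For $\rho$ equal or close to one, lower bounds on $k$ were obtained by Hildebrand *et al.* [13], Cevallos *et al.* [6] and Schade *et al.* [20]. The closest result to ours is in [6]: formulations of the cut polytope of size at most $2^{cn}$, for some $c>0$, need $\Omega(n/\log n)$ integer variables. That bound passes to $\mathcal P_n$. It is proved by converting the formulation into a single linear program, an approach that cannot give a superlinear bound here, because $\mathcal P_n$ has a linear formulation of size $3^n$. The midpoint argument of Lubin *et al.* [17] does not apply either, since we allow fractional feasible points.

Sect. 2 gives the definitions and the main theorem, and Sect. 3 gives the construction. In Sect. 4 we develop the tools for the lower bound, which is proved in Sect. 5. Sect. 6 deals with nonlinear constraints.

Throughout, $\log$ has base two, $\log^+t=\max\{0,\log t\}$, and all implicit constants are absolute. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of the singular values.

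## 2 Relaxations

We use the notation of [16]. Let $V_n$ and $E_n$ be the nodes and edges of $K_n$, with $n\ge2$. Let $M(x,y)$ be the symmetric matrix with diagonal $x\in\mathbb R^{V_n}$ and off-diagonal entries $y\in\mathbb R^{E_n}$. A *partition vector* is a binary $y$ with $M(\mathbf 1,y)$ psd. Equivalently, $y_{ij}=1$ exactly when $i$ and $j$ lie in the same clique of some partition of $V_n$. The convex hull of these vectors is the clique partitioning polytope $\mathrm{PAR}_n$. It is both a face and a projection of $\mathcal P_n$, and the map $y\mapsto\mathbf 1-y$ takes it to the multicut polytope $\mathrm{MCUT}_n$.

Let $Q$ be a polyhedron in variables $(y,w,z)$, with $z\in\mathbb R^k$. We say that $Q$ has *size* $s$ if it is defined by at most $s$ inequalities, together with any number of equations. The coefficients and the dimension of $w$ are unrestricted. We call $y$ *feasible* if $(y,w,z)\in Q$ for some real $w$ and some $z\in\mathbb Z^k$.

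**Definition 1.** For $\rho\ge1$, we call $Q$ a *$\rho$-relaxation* if every partition vector is feasible and every feasible vector lies in $\rho\,\mathrm{PAR}_n$.

The second condition says that, for all edge weights of either sign, the maximum over the feasible vectors is at most $\rho$ times the weight of the best partition. A $1$-relaxation is the same thing as an *exact formulation*, that is, one whose feasible vectors have convex hull $\mathrm{PAR}_n$. For $\rho>1$, our first condition is stronger than containment in the convex hull of the feasible vectors, which is the notion used in [6]. Our lower bound uses the stronger condition.

*Example 1.* The formulation of Grötschel & Wakabayashi [12] has $\rho=1$, $s=O(n^3)$ and $k=\binom n2$. At the other extreme, the unit cube is an $n$-relaxation with $k=0$, because $E_n$ can be split into $n$ matchings.

Let $\kappa(n,s,\rho)$ be the least number of integer variables in a $\rho$-relaxation of size $s$.

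**Theorem 1.** *There is a constant $C$ such that, for all $n\ge2$, $\rho\ge1$ and $s\ge n^C$,*
$$n\log\frac{n}{\rho\log s}-15\,n\log\log n-Cn\ \le\ \kappa(n,s,\rho)\ \le\ n\log^+\frac{n}{\rho\log s}+Cn .$$
*The upper bound is attained with binary variables.*

The upper bound is Proposition 3 below, and the lower bound follows from Theorem 2. We record two consequences.

**Corollary 1.** *Fix $\delta>0$ and $\varepsilon\ge0$ with $\delta+\varepsilon<1$. The least number of integer variables in an $n^\varepsilon$-relaxation of size $2^{n^\delta}$ is $(1-\delta-\varepsilon+o(1))\,n\log n$.*

**Corollary 2.** *The bounds of Theorem 1, with $\rho=1$ and a larger constant, hold for exact formulations of $\mathcal P_n$ and of $\mathrm{MCUT}_n$.*

*Proof.* For $\mathrm{MCUT}_n$, complement the variables. An exact formulation of $\mathcal P_n$ becomes one of $\mathrm{PAR}_n$ when $x$ is regarded as auxiliary. Conversely, add binary variables $x_i$ and the inequalities $y_{ij}\le x_i$ to an exact formulation of $\mathrm{PAR}_n$. A feasible $y$ is then a convex combination of partitions in which every node with $x_i=0$ is isolated, so $(x,y)\in\mathcal P_n$. Every vertex of $\mathcal P_n$ is feasible. □

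## 3 Constructions

We repeatedly use two simple facts. Restricting a point of $\mathrm{PAR}_n$ to a subset of the nodes gives a point of the smaller polytope. Conversely, points on disjoint node sets, with zeros on all other edges, combine to a point of $\mathrm{PAR}_n$.

### 3.1 Linear Relaxations

The first construction is the usual polyhedral form of a dynamic program (Martin *et al.* [18]).

**Proposition 1.** *Both $\mathcal P_r$ and $\mathrm{PAR}_r$ have exact formulations of size $3^r$ with no integer variables.*

*Proof.* Form an acyclic digraph on the subsets of $V_r$ and a sink. Include an arc $(S,T)$ whenever $S\subsetneq T$, and an arc from each subset to the sink. There are $3^r$ arcs. Associate the clique $T\setminus S$ with the arc $(S,T)$. The paths from $\emptyset$ to the sink then give exactly the clique packings. So $\mathcal P_r$, and hence $\mathrm{PAR}_r$, is a linear image of the polytope of unit flows. □

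Next we use the standard device of solving small pieces exactly. Since weights can be negative, every edge must be covered equally often.

**Proposition 2.** *Let $2\le r\le b$ be powers of two. There is a polytope $R_b\subseteq[0,1]^{E_b}$, with a linear formulation of size $b^23^r$, such that*
$$\mathrm{PAR}_b\subseteq R_b\subseteq\frac{b-1}{r-1}\,\mathrm{PAR}_b .$$

*Proof.* Identify $V_b$ with the field of order $b$, and fix an additive subgroup $H$ of order $r$. Let $R_b$ consist of the vectors whose restriction to each coset of $\gamma H$, for each $\gamma\ne0$, lies in $\mathrm{PAR}_r$. Proposition 1 gives the size.

Given $y\in R_b$, let $y^\gamma$ be obtained by putting zeros on the edges between different cosets of $\gamma H$. Then $y^\gamma\in\mathrm{PAR}_b$. Two distinct nodes share a coset for exactly $r-1$ of the $b-1$ values of $\gamma$. Hence the average of the $y^\gamma$ is $\frac{r-1}{b-1}\,y$. □

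### 3.2 Adding Binary Variables

**Proposition 3.** *There is a constant $C$ such that, for $\rho\ge1$ and $s\ge n^C$, some $\rho$-relaxation of size $s$ has at most $n\log^+(n/(\rho\log s))+9n$ integer variables, all binary.*

*Proof.* Let $r\ge 2$ be the largest power of two with $3^r\le\sqrt s$, so that $r>(\log s)/7$. If $r\ge n$, use Proposition 1. Otherwise, let $b\ge r$ be the largest power of two with $b-1\le\rho(r-1)$. Then $b>\rho r/4>(\rho\log s)/28$. If $b\ge n$, replace it by the least power of two that is at least $n$, and project $R_b$ onto $n$ nodes. So assume that $b<n$.

Given a partition, call a clique *large* if it has more than $b/2$ nodes. Make each large clique a *group*. Pack the other cliques greedily into groups of at most $b$ nodes, so that at most one group has $b/2$ nodes or fewer. There are at most $3n/b$ groups. Give each node $\lceil\log(3n/b)\rceil$ binary variables for the label of its group, and one more to flag membership of a large clique. The total is within the stated bound.

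From arbitrary values of these variables, a Boolean circuit of size polynomial in $n$ computes the following bits, for all nodes $i<j$, labels $g$ and indices $u<v\le b$:

- $L_{ij}=1$ if and only if $i$ and $j$ are flagged and have the same label;
- $Z^{guv}_{ij}=1$ if and only if $i$ and $j$ are the $u$th and $v$th unflagged nodes with label $g$.

The inequalities $0\le p\le p'$ and $p'+p''-1\le p\le p''$ force $p=p'p''$ whenever $p'$ is binary and $p''\in[0,1]$. So the circuit can be modelled with continuous variables. In the same way, introducing a vector $w^g\in R_b$ for each label, we can impose
$$y_{ij}=L_{ij}+\sum_{g,u,v}Z^{guv}_{ij}\,w^g_{uv}.$$

Every partition vector is feasible. Every feasible vector is made up, on disjoint node sets, of cliques, restrictions of points of $R_b$, and isolated nodes. It therefore lies in $\rho\,\mathrm{PAR}_n$. The size is $n^{O(1)}3^r\le n^{O(1)}\sqrt s$, which is at most $s$ when $C$ is large. □

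## 4 Tools

### 4.1 Integer Barycentres

With $k$ binary variables, a fraction $2^{-k}$ of the partitions share the same value of $z$. For general integer variables we use the following substitute. It is a form of the integer centrepoint theorem (see Basu & Oertel [2]).

**Proposition 4.** *For any non-empty finite set $\Omega$ and any map $z:\Omega\to\mathbb Z^k$, there is a probability distribution $\nu$ on $\Omega$ such that $\mathbb E_\nu z\in\mathbb Z^k$ and $\nu(c)\le2^k/|\Omega|$ for all $c\in\Omega$.*

*Proof.* Doignon's theorem [8] states that finitely many convex sets in $\mathbb R^k$ share an integer point if every $2^k$ or fewer of them do. Consider the sets $\operatorname{conv}z(S)$ with $|S|>(1-2^{-k})|\Omega|$. Any $2^k$ such subsets $S$ have a common element, so all of the convex hulls contain some integer point $z^*$.

The means of the distributions bounded by $2^k/|\Omega|$ form a polytope. Suppose that it misses $z^*$. Then, for some vector $u$, every such mean $\bar z$ has $u^T\bar z<u^Tz^*$. Let $T=\{c:u^Tz(c)\ge u^Tz^*\}$. Since $z^*\notin\operatorname{conv}z(\Omega\setminus T)$, we have $|T|\ge2^{-k}|\Omega|$. The uniform distribution on $T$ gives a contradiction. □

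### 4.2 A Gaussian Inequality

Let $G$ be a standard Gaussian vector in $\mathbb R^m$. By a *density* we mean a bounded measurable function $\varphi\ge0$ with $\mathbb E\varphi(G)=1$. Its entropy and barycentre are
$$\operatorname{Ent}\varphi=\mathbb E[\varphi(G)\ln\varphi(G)],\qquad b_\varphi=\mathbb E[\varphi(G)\,G].$$
Talagrand's transportation inequality [21] provides a measurable map $A$ such that $G+A(G)$ has density $\varphi$ with respect to the Gaussian measure, and $\mathbb E|A(G)|^2\le2\operatorname{Ent}\varphi$.

The next result is related to the correlation inequality of Chakrabarti & Regev [7]. Its proof uses a coupling of small mutual information, an idea that also appears in Bai *et al.* [1].

**Proposition 5.** *Let $0<\theta<1$, and let $G,G'$ be jointly Gaussian standard vectors with $\mathbb E[G'G^T]=\theta I$. For any densities $\varphi$ and $\psi$,*
$$(1-\theta^2)\ln\mathbb E[\varphi(G)\psi(G')]\ \ge\ \theta\langle b_\varphi,b_\psi\rangle-2\theta^2(\operatorname{Ent}\varphi+\operatorname{Ent}\psi).$$

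*Proof.* The law of $(G,G')$ has density $e^\Lambda$ with respect to that of an independent pair, where
$$\Lambda(u,x)=I_0+\frac{\theta}{1-\theta^2}\Big(\langle u,x\rangle-\frac\theta2\big(|u|^2+|x|^2\big)\Big).$$
Here $I_0=-\frac m2\ln(1-\theta^2)$ is the mutual information of $G$ and $G'$.

Take Talagrand's maps $A=A(G)$ for $\varphi$ and $A'=A'(G')$ for $\psi$, and put $U=G+A$ and $X=G'+A'$. The mutual information of $U$ and $X$ is at most $I_0$, by the data processing inequality. Now $\mathbb E[\varphi(G)\psi(G')]$ is the integral of $e^\Lambda$ against the product of the laws of $U$ and $X$. The Gibbs variational inequality therefore gives
$$\ln\mathbb E[\varphi(G)\psi(G')]\ \ge\ \mathbb E\Lambda(U,X)-I_0 . \tag{1}$$

Put $e=\frac12(\mathbb E|A|^2+\mathbb E|A'|^2)$ and $e'=m+\mathbb E\langle G,A\rangle+\mathbb E\langle G',A'\rangle$. Since $\mathbb E[G'\mid G]=\theta G$ and $\mathbb E[G\mid G']=\theta G'$,
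$$\mathbb E\langle U,X\rangle=\theta e'+\mathbb E\langle A,A'\rangle,\qquad \tfrac12\,\mathbb E\big(|U|^2+|X|^2\big)=e'+e .$$
So the right-hand side of (1) equals $\frac{\theta}{1-\theta^2}\big(\mathbb E\langle A,A'\rangle-\theta e\big)$.

By the Hermite expansion, a function of $G$ and a function of $G'$ have correlation at most $\theta$ in absolute value. Hence $\mathbb E\langle A,A'\rangle\ge\langle\mathbb EA,\mathbb EA'\rangle-\theta e$. Finally, $\mathbb EA=b_\varphi$, $\mathbb EA'=b_\psi$ and $e\le\operatorname{Ent}\varphi+\operatorname{Ent}\psi$. □

### 4.3 Bounded Non-negative Factorisations

Girish *et al.* [11] bounded the first Fourier level associated with a communication protocol by the square root of its length. We need an analogue for non-negative factorisations, in which one input has an arbitrary distribution. The square root is what produces the correct power of $\log s$ in Theorem 1.

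**Proposition 6.** *Let $a$ be uniform on $\{\pm1\}^m$, and let $c=(c_1,\dots,c_m)$ be a random vector with finitely many values, independent of $a$. For each $j$, let $\xi_j\in[-1,1]$ be a function of $c_1,\dots,c_j$ with $\mathbb E[\xi_j\mid c_1,\dots,c_{j-1}]=0$. Suppose that*
$$N(a,c)=\sum_{l=1}^S\lambda_l(a)h_l(c),\qquad\lambda_l,h_l\ge0,$$
*satisfies $\mathbb EN\le1$ and $N\le B$, where $B\ge2$. Then*
$$\big\|\mathbb E[N\,a\,\xi^T]\big\|_*=O\Big(\sqrt{\log B\cdot\log(BS)}\Big).$$

*Proof.* Adding a constant to $N$ does not change the matrix. So, after increasing $B$ and $S$ by one, we may assume that $\mathbb EN=1$.

Given $c$, draw independent signs $\epsilon_j$ with means $\xi_j$. Each $\epsilon_j$ has mean zero given $c_1,\dots,c_{j-1}$ and $\epsilon_1,\dots,\epsilon_{j-1}$, so $\epsilon$ is uniform on $\{\pm1\}^m$. Multiply the coordinates of $a$ and $\epsilon$ by the absolute values of fresh independent standard normal variables. This gives independent standard Gaussian vectors $U$ and $X$.

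The function $\tilde N(U,X)=\mathbb E[N\mid U,X]$ is again a sum of $S$ non-negative products. It has mean one, is at most $B$, and satisfies
$$\mathbb E[\tilde N\,UX^T]=\tfrac2\pi\,\mathbb E[N\,a\,\xi^T].$$
An orthogonal change of the variable $U$ preserves its law, so we may assume that the norm $\|\cdot\|_*$ of the left-hand side equals its trace. Call this number $T$.

Omitting zero terms, write $\tilde N=\sum_lp_l\,\varphi_l(U)\psi_l(X)$, with densities $\varphi_l,\psi_l$ and positive weights $p_l$ summing to one. Then $T=\sum_lp_l\langle b_{\varphi_l},b_{\psi_l}\rangle$. Averaging $\tilde N\le B$ over $X$ gives $\varphi_l\le B/p_l$, whence
$$\sum_lp_l\operatorname{Ent}\varphi_l\le\sum_lp_l\ln(B/p_l)\le\ln(BS).$$
The same holds for the $\psi_l$.

Now evaluate $\tilde N$ at the correlated pair of Proposition 5. By concavity of the logarithm,
$$\ln B\ \ge\ (1-\theta^2)\sum_lp_l\ln\mathbb E[\varphi_l(G)\psi_l(G')]\ \ge\ \theta T-4\theta^2\ln(BS).$$
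The choice $\theta=\frac12\sqrt{\ln B/\ln(BS)}$ yields $T\le4\sqrt{\ln B\cdot\ln(BS)}$. □

## 5 The Lower Bound

If $y\in\rho\,\mathrm{PAR}_n$, then $M(\rho\mathbf 1,y)$ is psd. This is the only property of $\rho\,\mathrm{PAR}_n$ that we need.

**Theorem 2.** *Let $Q$ have size $s\ge n$ and $k$ integer variables, and let $\rho\ge1$. Suppose that every partition vector is feasible, and that $M(\rho\mathbf 1,y)$ is psd for every feasible $y$. Then*
$$\rho\cdot\log s\cdot2^{k/n}=\Omega\left(n/\log^{15}n\right).$$

The proof occupies this section. We fix $z$ at an integer barycentre and apply the Farkas lemma. This factorises the slacks of the psd inequalities, up to an error of rank $k$. We then form a matrix of correlations whose order exceeds $k$ by a polylogarithmic factor. Proposition 6 shows that its norm is small, while a direct calculation shows that no error of rank $k$ can make it very small.

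### 5.1 A Distribution on Partitions

Put
$$\ell=\log n,\qquad d=\lceil256\,\ell^3\rceil,\qquad t=d^2,\qquad q=\lceil8t\,2^{k/n}\rceil,\qquad g=\lceil\rho\rceil .$$
If $k>n\ell$, the theorem is trivial. If $qg>n/(2\ell)$, then $\rho\,2^{k/n}=\Omega(n/\ell^7)$, and we are again done. So assume neither, and put $m=n-qg$. Then
$$m\ge\frac n2,\qquad\frac km-\frac kn=\frac kn\cdot\frac{qg}m\le1 . \tag{2}$$

Call the nodes $1,\dots,m$ *free*, and divide the others into sets $A_1,\dots,A_q$ of $g$ nodes each. A *colouring* $c\in\{1,\dots,q\}^m$ defines the partition with cliques $A_\alpha\cup\{i:c_i=\alpha\}$. Let $y(c)$ be its vector. Choose a *lift* $(y(c),w(c),z(c))\in Q$ with $z(c)$ integral.

From now on, $c$ has the distribution $\nu$ given by Proposition 4, and $z^*=\mathbb Ez(c)\in\mathbb Z^k$. By (2), the Shannon entropy of $c$ is at least
$$m\log q-k\ \ge\ m(2+\log t).$$

Let $p_j(\alpha)$ be the conditional probability that $c_j=\alpha$, given $c_1,\dots,c_{j-1}$. Call $\alpha$ *light* at step $j$ if $p_j(\alpha)\le1/t$. Let $\pi_j$ be the total conditional probability of the light colours. Fewer than $t$ colours are not light, and $q\le n$, so the entropy of $p_j$ is at most $1+\log t+\pi_j\ell$. The chain rule gives
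$$\sum_{j=1}^m\mathbb E\pi_j\ \ge\ \frac m\ell . \tag{3}$$

### 5.2 The Psd Inequalities

Let $\beta=\sqrt{\rho m/q}$. For $\tau\in\{\pm1\}^q$ and $a\in\{\pm1\}^m$, define $v\in\mathbb R^n$ by putting $a_i$ on the free node $i$ and $\beta\tau_\alpha/g$ on each node of $A_\alpha$. The inequality $v^TM(\rho\mathbf 1,y)v\ge0$ holds for all feasible $y$. Its slack at $y(c)$ is
$$f_\tau(a,c)=(\rho-1)\Big(m+\frac{q\beta^2}g\Big)+\sum_{\alpha=1}^q\Big(\beta\tau_\alpha+\sum_{i:\,c_i=\alpha}a_i\Big)^2 .$$
Let $a$ be uniform and independent of $c$. For every $\tau$ and $c$,
$$\mathbb E_af_\tau\le3\rho m,\qquad f_\tau\le6\rho m^2,\qquad\mathbb E_a[a_if_\tau]=2\beta\tau_{c_i}. \tag{4}$$

The section of $Q$ defined by $z=z^*$ is non-empty, since it contains the mean of the lifts. Our inequality is valid on this section, because $z^*$ is integral. By the Farkas lemma, its left-hand side is a non-negative combination of the constant $1$ and the slacks of the inequalities of the section, plus a combination of its equations.

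Let $h_1(c),\dots,h_s(c)\ge0$ be the slacks of the inequalities of $Q$ at the lift of $c$, and let $h_0=1$. Evaluating the Farkas identity at $(y(c),w(c))$, we obtain multipliers $\lambda_{\tau,l}(a)\ge0$ and vectors $\mu_\tau(a)\in\mathbb R^k$ with
$$N_\tau(a,c):=\sum_{l=0}^s\lambda_{\tau,l}(a)h_l(c)=f_\tau(a,c)+\mu_\tau(a)^T\big(z(c)-z^*\big). \tag{5}$$
In particular, $N_\tau\ge0$ and $\mathbb E_cN_\tau=\mathbb E_cf_\tau$.

To bound $N_\tau$ pointwise, we discard a few colourings. On the support of $\nu$, consider the space of functions spanned by $1$ and the coordinates of $y(c)$ and $z(c)$, with the norm $\mathbb E_c|\cdot|$. It contains every $N_\tau(a,\cdot)$, and has dimension $K\le2n^2$. By Auerbach's lemma, it has a basis $e_1,\dots,e_K$ of unit vectors whose coordinate functionals also have norm one. Thus
$$N_\tau(a,c)\le6\rho m^2\sum_i|e_i(c)| .$$
Let $\chi(c)$ be the indicator of the event $\sum_i|e_i(c)|\le16\ell K$. By Markov's inequality and (4),
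$$\Pr(\chi=0)\le\frac1{16\ell},\qquad\mathbb E\,\frac{\chi N_\tau}{3\rho m}\le1,\qquad\frac{\chi N_\tau}{3\rho m}\le B:=64\,n^3\ell . \tag{6}$$

### 5.3 A Matrix of Correlations

Fix, for the moment, vectors $\tau^1,\dots,\tau^d\in\{\pm1\}^q$. We define $\eta(c),\zeta(c),\xi(c)\in\mathbb R^{md}$, with coordinates indexed by a free node $j$ and a number $u\le d$:

- $\eta_{ju}=\tau^u_{c_j}$;
- $\zeta_{ju}=\eta_{ju}$ if $c_j$ is light at step $j$, and $\zeta_{ju}=0$ otherwise;
- $\xi_{ju}=\frac12\big(\zeta_{ju}-\mathbb E[\zeta_{ju}\mid c_1,\dots,c_{j-1}]\big)$.

Let $R$ be the matrix of order $md$ with entries
$$R_{iu,\,jv}=\mathbb E_{a,c}\big[\chi(c)\,N_{\tau^u}(a,c)\,a_i\,\xi_{jv}(c)\big].$$
It consists of $d^2$ blocks of order $m$, one for each pair $(u,v)$. By (5) and (6), Proposition 6 applies to each block divided by $3\rho m$, with $S=s+1$. Since $s\ge n$, the triangle inequality gives
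$$\|R\|_*=O\Big(d^2\rho m\sqrt{\ell\log s}\Big). \tag{7}$$

On the other hand, (4) and (5) show that $R=2\beta\,\mathbb E_c[\chi\,\eta\,\xi^T]+L$, where
$$L_{iu,\,jv}=\mathbb E_a[a_i\,\mu_{\tau^u}(a)]^T\ \mathbb E_c[\chi\,\xi_{jv}\,(z(c)-z^*)].$$
The matrix $L$ has rank at most $k$. Let $\Pi$ be the orthogonal projection onto its row space. Then $L(I-\Pi)=0$ and $\|R\|_*\ge\operatorname{tr}(R(I-\Pi))$. Using $|\eta|^2=md$, $|\langle\eta,\xi\rangle|\le md$ and (6), we obtain
$$\frac{\|R\|_*}{2\beta}\ \ge\ \mathbb E_c\langle\eta,\xi\rangle-\frac{md}{16\ell}-\sqrt{md\ \mathbb E_c|\Pi\xi|^2}. \tag{8}$$

### 5.4 Choosing the Signs

Now choose all the signs $\tau^u_\alpha$ independently and uniformly. Note that $\nu$, $\chi$ and the light colours do not depend on them.

For the first term of (8), orthogonality of the signs gives
$$\mathbb E_\tau\mathbb E_c[\eta_{ju}\xi_{ju}]=\frac12\,\mathbb E_c\sum_{\alpha\text{ light}}\big(p_j(\alpha)-p_j(\alpha)^2\big)\ \ge\ \frac14\,\mathbb E\pi_j .$$
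By (3), therefore,
$$\mathbb E_\tau\mathbb E_c\langle\eta,\xi\rangle\ \ge\ \frac{md}{4\ell}. \tag{9}$$

For the last term, coordinates of $\xi$ belonging to different nodes are uncorrelated, since they are martingale differences. Also, a conditional covariance matrix is at most the corresponding matrix of second moments. Hence $\mathbb E_c[\xi\xi^T]\preceq W/4$, where $W$ is block diagonal, and the block of node $j$ has entries
$$\mathbb E_c[\zeta_{ju}\zeta_{jv}]=\sum_\alpha\omega_{j\alpha}\tau^u_\alpha\tau^v_\alpha .$$
Here $\omega_{j\alpha}$ is the probability that $c_j=\alpha$ and $\alpha$ is light at step $j$. Thus $\omega_{j\alpha}\le1/t$ and $\sum_\alpha\omega_{j\alpha}\le1$.

The diagonal entries of $W$ are at most one. Its off-diagonal part $W'$ satisfies
$$\mathbb E_\tau\|W'\|_F^2=d(d-1)\sum_{j,\alpha}\omega_{j\alpha}^2\le\frac{md^2}t=m .$$
Every orthogonal projection of rank at most $k$, and in particular $\Pi$, has $\operatorname{tr}(\Pi W)\le k+\sqrt k\,\|W'\|_F$. As $k\le n\ell\le2m\ell$, it follows that
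$$\mathbb E_\tau\mathbb E_c|\Pi\xi|^2\le\frac{k+\sqrt{km}}4\le m\ell .$$
By Jensen's inequality and the choice of $d$, the square root in (8) has mean at most $m\sqrt{d\ell}\le md/(16\ell)$.

Together with (8) and (9), this shows that some choice of signs has $\|R\|_*\ge\beta md/(4\ell)$. Comparing with (7), we find that
$$\frac{\rho m}q=\beta^2=O\big(\rho^2d^2\ell^3\log s\big).$$
Since $m\ge n/2$, $q=O(d^22^{k/n})$ and $d=O(\ell^3)$, we conclude that $n=O(\rho\log s\cdot2^{k/n}\ell^{15})$. This proves Theorem 2, and with it Theorem 1. □

## 6 Nonlinear Constraints

### 6.1 Convex Constraints of Small Dimension

A *convex constraint of dimension $D$* requires an affine image of $(y,w,z)$ in $\mathbb R^D$ to lie in a given convex set.

**Proposition 7.** *In Theorem 2, suppose instead that $Q$ is defined by linear equations and $s\ge n$ convex constraints of dimension at most $D$, where $D\ge1$. Then*
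$$D\cdot\rho\cdot\log s\cdot2^{k/n}=\Omega\left(n/\log^{15}n\right).$$

*Proof.* After choosing the lifts, replace each convex set by the convex hull of the images of the lifts. The result is a polyhedron inside $Q$ that contains all the lifts. Apply Sect. 5 to this polyhedron. Its number of inequalities matters only in (7), which we now replace.

Group the terms of (5) by the constraint from which they come. Then $\chi N_\tau/(3\rho m)$ is a sum of $s+1$ non-negative matrices, with rows indexed by $a$ and columns by the support of $\nu$. Each has rank at most $D+1$ and entries at most $B$.

Let $\varepsilon=1/(m(s+1))$. In each matrix, choose a maximal set of rows at mutual distance more than $\varepsilon$ in the maximum norm. By comparing volumes, this set has at most $(1+2B/\varepsilon)^{D+1}$ members. Replace every row by a nearest chosen row.

The sum changes by at most $1/m$ in each entry. So each block of $R/(3\rho m)$ changes by at most $1$ in the norm $\|\cdot\|_*$. Half of the new sum satisfies the hypotheses of Proposition 6, with one term for each chosen row, and hence with $\log S=O(D\log s)$. Thus (7) holds with $D\log s$ in place of $\log s$. □

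A second-order cone of dimension $p$ can be modelled with $O(p)$ cones of dimension three. So Theorem 1 also holds for mixed-integer second-order cone programs, with $s$ the total dimension of the cones.

### 6.2 Semidefinite Constraints

A single psd constraint of order $n$ enforces every inequality used in Sect. 5, so large psd constraints need a different argument. We give one for exact formulations with binary variables. Recall that the boolean quadric polytope $\mathrm{BQP}_p$ is the convex hull of the binary points $(x,X)$ with $X_{ij}=x_ix_j$ for $1\le i<j\le p$. In [16] it is found as a face of $\mathcal P_{p+1}$. We show that a face of this kind survives when the binary variables are suitably fixed.

**Proposition 8.** *Let $Q$ be a convex set that gives an exact formulation of $\mathrm{PAR}_n$ with $z\in\{0,1\}^k$. Suppose that $p=\lfloor n/(30\cdot2^{k/n}\log n)\rfloor\ge1$. Then $\mathrm{BQP}_p$ is an affine image of the intersection of $Q$ with an affine subspace.*

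*Proof.* Use the colourings of Subsect. 5.1 with $g=1$ and $q=\lceil4\cdot2^{k/n}\rceil$, and write $\alpha$ for the single node of $A_\alpha$. Since $p\ge1$, the estimates (2) hold. So at least $q^m2^{-k}\ge2^m$ colourings have lifts with a common value $z^*$.

A family of colourings *shatters* a set $J$ of free nodes if there are colours $\alpha_i\ne\beta_i$, for $i\in J$, such that every choice of $c_i\in\{\alpha_i,\beta_i\}$ on $J$ extends to a member of the family. Natarajan's lemma [19] states that a family shattering no set of more than $e$ nodes has at most $(mq^2)^e$ members. Our family therefore shatters a set of at least $m/(3\log n)$ nodes. By the pigeonhole principle, it shatters a set $J$ of $p$ nodes on which all the $\alpha_i$ equal one colour $\alpha$.

Consider the face of $\mathrm{PAR}_n$ on which $y$ vanishes between the $q$ non-free nodes, and $y_{i\alpha}+y_{i\beta_i}=1$ for all $i\in J$. For $i,j\in J$, put $x_i=y_{i\alpha}$ and
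$$X_{ij}=\begin{cases}y_{ij}&\text{if }\beta_i\ne\beta_j,\\ (y_{ij}+x_i+x_j-1)/2&\text{if }\beta_i=\beta_j.\end{cases}$$
This affine map takes every vertex of the face to a vertex of $\mathrm{BQP}_p$. Impose $z=z^*$ and the equations of the face on $Q$. The image of the resulting convex set lies in $\mathrm{BQP}_p$, and by shattering it contains every vertex. □

Lee *et al.* [15] proved that a spectrahedron with $\mathrm{BQP}_p$ as an affine image needs matrices of order $2^{\Omega(p^{2/13})}$.

**Corollary 3.** *An exact semidefinite formulation of $\mathcal P_n$, $\mathrm{PAR}_n$ or $\mathrm{MCUT}_n$, with matrices of total order $s\ge2$ and with $k$ integer variables, all binary, satisfies $(\log s)^{13/2}\,2^{k/n}=\Omega(n/\log n)$.*

Any stronger bound for $\mathrm{BQP}_p$ transfers in the same way, and a bound of $2^{\Omega(p)}$ replaces the exponent $13/2$ by $1$. See Kothari & Lin [14] for a recent strengthening of the method of [15]. We have not determined the trade-off for large psd constraints when the integer variables are general or when $\rho>1$.

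## References

1. Bai, Y., Wu, X., Özgür, A.: Information constrained optimal transport: from Talagrand, to Marton, to Cover. IEEE Trans. Inf. Theory 69 (2023)
2. Basu, A., Oertel, T.: Centerpoints: a link between optimization and convex geometry. SIAM J. Optim. 27 (2017)
3. Braun, G., Fiorini, S., Pokutta, S., Steurer, D.: Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res. 40 (2015)
4. Braun, G., Pokutta, S.: Common information and unique disjointness. Algorithmica 76 (2016)
5. Braverman, M., Moitra, A.: An information complexity approach to extended formulations. In: Proc. STOC (2013)
6. Cevallos, A., Weltge, S., Zenklusen, R.: Lifting linear extension complexity bounds to the mixed-integer setting. In: Proc. SODA (2018). arXiv:1712.02176
7. Chakrabarti, A., Regev, O.: An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput. 41 (2012)
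8. Doignon, J.-P.: Convexity in cristallographical lattices. J. Geom. 3 (1973)
9. Fawzi, H.: On polyhedral approximations of the positive semidefinite cone. Math. Oper. Res. 46 (2021)
10. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM 62 (2015)
11. Girish, U., Sinha, M., Tal, A., Wu, K.: Fourier growth of communication protocols for XOR functions. In: Proc. FOCS (2023)
12. Grötschel, M., Wakabayashi, Y.: Facets of the clique partitioning polytope. Math. Program. 47 (1990)
13. Hildebrand, R., Weismantel, R., Zenklusen, R.: Extension complexity lower bounds for mixed-integer extended formulations. In: Proc. SODA (2017). arXiv:1611.00707
14. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
15. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proc. STOC (2015). arXiv:1411.6317
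16. Letchford, A.N., Sørensen, M.M.: Binary positive semidefinite matrices and associated integer polytopes. In: Proc. IPCO (2008). Full version: Math. Program. 131, 253–271 (2012)
17. Lubin, M., Vielma, J.P., Zadik, I.: Mixed-integer convex representability. Math. Oper. Res. 47 (2022)
18. Martin, R.K., Rardin, R.L., Campbell, B.A.: Polyhedral characterization of discrete dynamic programming. Oper. Res. 38 (1990)
19. Natarajan, B.K.: On learning sets and functions. Mach. Learn. 4 (1989)
20. Schade, J., Sinha, M., Weltge, S.: Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. In: Proc. IPCO (2024)
21. Talagrand, M.: Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6 (1996)
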